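\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Quickest Change-point Detection in Generalized Linear Models with Adaptive Covariates: The Exact Price of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quickest change-point detection in generalized linear models when the post-change parameter is unknown and covariates may depend on earlier responses. Delay is measured by the worst-case Kullback--Leibler information accumulated before the alarm, the information-time form of Lorden's criterion. For a fixed i.i.d.\ design, an unknown parameter is known to cost nothing to first order. We show that feedback destroys this property, and we find the exact cost. Consider a smooth, nondegenerate exponential-family model with $m$ linear predictors and covariates in the unit ball of $\R^d$, where $m$ and $d$ are fixed and the parameter ranges over a bounded neighborhood of the baseline. At average run length $\gamma\to\infty$, the minimax delay over designs with feedback is
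\[
 \Big\{1+\tfrac12r(d-r)+o(1)\Big\}\log\gamma,\qquad r=\min\{m,\lceil d/2\rceil\}.
\]
Over designs without feedback, however nonstationary, it is $\{1+o(1)\}\log\gamma$. The factor equals $(d+1)/2$ for a single predictor and $1+\lfloor d^2/4\rfloor/2$ for a softmax layer with many classes. One generalized likelihood ratio statistic, with two choices of threshold, attains both limits. Its memory and the number of convex programs it solves per observation are polylogarithmic in $\gamma$.
\end{abstract}

\section{Introduction}

A deployed predictive model is monitored by checking whether responses still follow the conditional law it assigns to them. When this law is a generalized linear model (GLM), the task is to detect a change of the coefficients to an unknown value. Lee and Xie~\cite{lee2026} recently treated this problem for i.i.d.\ covariates. They combined the window-limited CUSUM of~\cite{xie2023} with variational-inequality estimation and proved first-order minimax optimality.

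Their two motivating applications are the softmax layer of a language model and sequential pairwise comparisons. In both, the covariates commonly depend on earlier responses. The next representation of a language model is computed from the tokens already produced, and a ranking system often chooses the next comparison from past outcomes. False-alarm control by martingales survives such feedback. We ask whether first-order optimality survives as well.

At average run length $\gamma$, a detector that knows the post-change law needs about $\log\gamma$ nats of information~\cite{page1954,lorden1971}. A central finding of the field is that the same amount suffices when the law contains an unknown parameter~\cite{lorden1971,lai1998,xie2023,halme2026}. In regular i.i.d.\ models the extra cost is only of order $\log\log\gamma$; see~\cite{halme2024} for an account. Extensions to nonstationary data~\cite{liang2023,predictive2026} keep the first-order term, under conditions that make the cost of learning negligible compared with the accumulated information.

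In this work, we show that under feedback this cost is not negligible for any procedure, and we compute it. For a regular GLM with an $m\times d$ coefficient matrix and bounded covariates, the information needed to detect a change within $n$ steps is, in the worst case and for $\log\gamma\ll n\le\gamma^{1-o(1)}$,
\begin{equation}\label{eq:boundary}
 \log\gamma+\frac g2\log n+o(\log\gamma),\qquad g=\max_{1\le k\le\min(m,d)}k(d-k).
\end{equation}
The lower bound requires a parameter set that is rich enough, for instance a neighborhood of the baseline. The minimax delay in information time is then $(1+g/2)\log\gamma$ to first order, whereas it is $\log\gamma$ for designs without feedback. The exponent $g$ is smaller than the number $md$ of parameters. It is the dimension of a Grassmannian: a design can hide information about which covariates the change leaves unaffected, and to first order it can hide nothing else. The effect is also visible in calendar time. For $d\ge2$ there is a design under which every detector misses some change for $\gamma^{1-o(1)}$ steps, although an oracle detects that change within $\gamma^{o(1)}$ steps, both with probability tending to one.

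Logarithmic penalties for adaptive designs are familiar in estimation~\cite{laiwei1982,abbasi2011}, where the order $d\log n$ is known to be unavoidable~\cite{khamaru2021,lattimore2023}. These are the closest results we know. They concern estimation error and confidence sets rather than detection under a run-length constraint. Our lower bound centers each covariate at the current posterior mean. This device comes from feedback coding~\cite{horstein1963,schalkwijk1966}, and its logarithmic cumulative cost is the one found by Lai and Robbins~\cite{lairobbins1979} for stochastic approximation. We show that it can be made statistically invisible, and that its cost can be added to Lorden's $\log\gamma$. The matching upper bound rests on a covering of matrices in relative error. Our setting differs from controlled sensing~\cite{veeravalli2024}, in which the detector itself chooses the experiments.

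\section{Setup}

We observe pairs $(X_t,Y_t)$, $t=1,2,\ldots$, with $X_t\in\R^d$ and $|X_t|\le1$. Let $\Fc_t$ be generated by the first $t$ pairs. Let $\{P_z:z\in\R^m\}$ be a known family of response laws with densities $p_z$. Given $\Fc_{t-1}$ and $X_t$,
\[
 Y_t\sim\begin{cases}P_{\theta_\infty X_t},&t\le\nu,\\ P_{\theta_0X_t},&t>\nu.\end{cases}
\]
The baseline $\theta_\infty\in\R^{m\times d}$ is known. The change time $\nu\ge0$ and the matrix $\theta_0\in\Theta\subset\R^{m\times d}$ are unknown.

A \emph{feedback design} $Q$ is a sequence of Markov kernels that draw $X_t$ given $\Fc_{t-1}$. It is the same before and after the change, and it has no access to $\nu$ or $\theta_0$. The design is \emph{open-loop} if its kernels depend only on earlier covariates. Open-loop designs include all i.i.d.\ designs and all deterministic sequences. We write $\P_\nu,\E_\nu$ for a change at $\nu$ and $\P_\infty,\E_\infty$ for no change, suppressing $Q$ and $\theta_0$.

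Put $K(z,z')=\KL(P_z\|P_{z'})$. The information accumulated on $(s,t]$ and the corresponding log-likelihood ratio are
\[
 A_{s,t}=\sum_{i=s+1}^tk_i,\quad k_i=K(\theta_0X_i,\theta_\infty X_i),\qquad
 S_{s,t}=\sum_{i=s+1}^t\log\frac{p_{\theta_0X_i}(Y_i)}{p_{\theta_\infty X_i}(Y_i)},
\]
with empty sums equal to zero. A general design can stop supplying information altogether. We therefore follow Moustakides~\cite{moustakides2004} and measure the delay of a stopping time $T$ in information time:
\[
 \Lc_Q(T)=\sup_{\theta_0\in\Theta}\,\sup_{\nu\ge0}\,\operatorname*{ess\,sup}\E_\nu[A_{\nu,T}\mid\Fc_\nu].
\]
This is the expected excess log-loss incurred by using the outdated model until the alarm. For an i.i.d.\ design and a given $\theta_0$, Wald's identity shows that the inner quantity is Lorden's delay multiplied by $I=\E k_1$. Define
\[
 \Lc_{\rm fb}(\gamma)=\inf\Big\{\sup_Q\Lc_Q(T):\ \inf_Q\E_\infty T\ge\gamma\Big\},
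\]
where $Q$ ranges over feedback designs. Define $\Lc_{\rm ol}(\gamma)$ in the same way with open-loop designs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and
\begin{gather*}
 b=\log\gamma,\qquad \eps=b^{-1/4},\qquad \delta=b^{-1/2},\qquad N=\lceil2\gamma\rceil,\\
 r=\min\{m,\lceil d/2\rceil\},\qquad g=r(d-r).
\end{gather*}
This $g$ agrees with the one in~\eqref{eq:boundary}.

\section{GLR detection based on local quadratic fits}

An exact generalized likelihood ratio (GLR) would require storing up to $N$ observations and, for a noncanonical link, solving nonconvex problems. We replace it by a statistic that is quadratic in the candidate change $U=\theta-\theta_\infty$.

Let $\Uc$ be a $\delta^2$-net of $\Theta-\theta_\infty$ with $O(b^{md})$ points. Let $\psi_t=\nabla_z\log p_z(Y_t)$ and $J_t$ be the score and the Fisher information at $z=\theta_\infty X_t$. For $U_0\in\Uc$ define
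\begin{equation}\label{eq:xi}
 \xi_t(U_0,U)=\begin{cases}
 \log\dfrac{p_{(\theta_\infty+U_0)X_t}(Y_t)}{p_{\theta_\infty X_t}(Y_t)},&|U_0X_t|>\delta,\\[2ex]
 \psi_t^\top UX_t-\dfrac{1+\eps}2(UX_t)^\top J_t(UX_t),&|U_0X_t|\le\delta.
 \end{cases}
\end{equation}
We call a step \emph{strong} in the first case and \emph{weak} in the second. On a strong step, the coarse value $U_0$ is accurate enough. On a weak step, the log-likelihood ratio is nearly quadratic.

Candidate change times are pruned with the spectral histogram of~\cite{braverman2020}. Let $G_{s,t}=I_d+\sum_{i=s+1}^tX_iX_i^\top$ and $\Sc_0=\emptyset$. To obtain $\Sc_t$, first add $t-1$ to $\Sc_{t-1}$. Then, as long as three consecutive elements $s<s'<s''$ satisfy $G_{s,t}\preceq(1+\eps)G_{s'',t}$, delete $s'$. For $s\in\Sc_t$ compute
\begin{equation}\label{eq:stat}
 \Lambda_{s,t}=\max_{U_0\in\Uc}\ \max\Big\{\sum_{i=s+1}^t\xi_i(U_0,U):\ \|U-U_0\|\le\delta^2,\ \tr(UG_{s,t}U^\top)\le b^2\Big\},
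\end{equation}
where $\max\emptyset=-\infty$. For $\alpha\in\{0,g\}$, the threshold and the alarm time are
\begin{gather*}
 h_\alpha(n)=b+\frac\alpha2\log n+b^{3/4},\\
 T_\alpha=N\wedge\inf\{t:\Lambda_{s,t}\ge h_\alpha(t-s)\text{ for some }s\in\Sc_t\}.
\end{gather*}
Each inner problem in~\eqref{eq:stat} maximizes a concave quadratic over the intersection of two ellipsoids. Its coefficients are running sums, so no observations are stored.

\section{Theoretical Guarantees}

We first control false alarms. We then show that the procedure attains the boundary~\eqref{eq:boundary}, and that no procedure improves on it. The proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Regular model]\label{ass:model}
The dimensions $m,d$ are fixed and $\Theta$ is bounded. The densities have the form
\[
 p_z(y)=\exp\{\eta(z)^\top\phi(y)-\Phi(\eta(z))\}
\]
for a minimal exponential family. The map $\eta$ takes $\R^m$ into the interior of the natural parameter space. It is one-to-one and twice continuously differentiable, and its Jacobian has rank $m$ everywhere.
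\end{assumption}
\noindent The link need not be canonical, and the likelihood need not be log-concave. Nothing is assumed about the Gram matrix of the covariates.

\begin{assumption}[Rich parameter set]\label{ass:rich}
There is a matrix $U_*$ of rank $r$ such that $\theta_\infty+U_*$ lies in the interior of $\Theta$.
\end{assumption}
\noindent This assumption is used only for lower bounds. It holds if $\theta_\infty$ is an interior point of $\Theta$. When $m\le\lceil d/2\rceil$, it holds for every $\Theta$ with nonempty interior.

Below, $c$, $C$, $C_1$ and the constants in $O(\cdot)$ are positive and depend only on the objects in these assumptions. The values of $c$ and $C$ may change between occurrences. All statements hold for $\gamma$ larger than a constant of the same kind.

\begin{theorem}[False alarms and update cost]\label{thm:arl}
Under Assumption~\ref{ass:model},
\[
 \P_\infty(T_\alpha\le t)\le t/N\quad(t<N),\qquad \E_\infty T_\alpha\ge\gamma,
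\]
for $\alpha=g$ and every feedback design, and for $\alpha=0$ and every open-loop design. The procedure stores $O(b^{md+5/4})$ numbers. At each step it solves $O(b^{md+5/4})$ convex programs in $md$ variables.
\end{theorem}

The two cases differ in what the false-alarm argument may condition on. Without feedback, one may condition on the whole covariate sequence and choose a small net adapted to it. With feedback, later covariates carry information about earlier noise, and the net must be fixed in advance.

\begin{theorem}[Attainable detection boundary]\label{thm:upper}
Under Assumption~\ref{ass:model}, there is a constant $C_1$ with the following property. Let $\alpha\in\{0,g\}$ and
\[
 \tau_u=\inf\{t>u:\ A_{u,t}\ge h_\alpha(t-u)+C_1b^{3/4}\}.
\]
For every feedback design, every $\theta_0\in\Theta$ and all $u\ge\nu$,
\[
 \P_\nu(T_\alpha>\tau_u\mid\Fc_u)\le Cb^{-1/2}\quad\text{a.s.}
\]
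\end{theorem}

Thus $T_g$ is likely to have stopped once the information gathered in $n$ steps exceeds $b+(g/2)\log n+O(b^{3/4})$. The next theorem shows that one design forces this whole boundary on every detector.

\begin{theorem}[Masking by feedback]\label{thm:lower}
Let Assumptions~\ref{ass:model}--\ref{ass:rich} hold, let $d\ge2$, and put $n_\gamma=\lceil\gamma^{1-5\eps}\rceil$. There is a feedback design $Q_\gamma$, with all covariates of unit length, that has the following property. For every stopping time with $\E_\infty T\ge\gamma$ under $Q_\gamma$, there are a time $\nu$, an event $H\in\Fc_\nu$ of positive probability, and $\theta_0\in\Theta$ with $\|\theta_0-\theta_\infty-U_*\|\le C/b$ such that, with $\P_\nu(\,\cdot\mid H)$-probability at least $1-Cb^{-1/2}$,
\begin{gather}
 T>\nu+n_\gamma,\label{eq:noalarm}\\
 \min\{A_{\nu,\nu+n},S_{\nu,\nu+n}\}\ge b+\frac g2\log n-Cb^{3/4}\quad\text{for all }Cb\le n\le n_\gamma.\label{eq:accum}
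\end{gather}
\end{theorem}

The detector in Theorem~\ref{thm:lower} may know the design, and it may know $\theta_0$ up to an error of order $1/\log\gamma$. The conclusion applies in particular to every plug-in CUSUM, whatever its estimator or window.

The theorem also gives the separation in calendar time. Page's CUSUM with known $\theta_0$ and threshold $b$ has run length at least $\gamma$ under every design. By~\eqref{eq:accum}, its statistic crosses $b$ within $\exp(Cb^{3/4})=\gamma^{o(1)}$ steps of the change. By~\eqref{eq:noalarm}, $T$ remains silent for $\gamma^{1-o(1)}$ steps.

\begin{corollary}[Exact price of feedback]\label{cor:minimax}
Under Assumptions~\ref{ass:model}--\ref{ass:rich}, as $\gamma\to\infty$,
\[
 \Lc_{\rm fb}(\gamma)=\Big(1+\frac g2\Big)\log\gamma+O\big((\log\gamma)^{3/4}\big),\qquad
 \Lc_{\rm ol}(\gamma)=\log\gamma+O\big((\log\gamma)^{3/4}\big).
\]
These limits are attained by $T_g$ and $T_0$, respectively. Moreover, for each fixed i.i.d.\ design and $\theta_0\in\Theta$ with $I>0$, Lorden's delay of $T_g$ is $\{1+o(1)\}(\log\gamma)/I$.
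\end{corollary}

The last statement shows that protection against feedback is free, to first order, in the classical setting. The penalty is of first order only when information arrives slowly, over a number of steps that is a power of $\gamma$. The least favorable design, which depends on $\gamma$, creates this situation.

\subsection{Scalar-response example}

For $m=1$ we have $g=d-1$. Hence, for every bounded $\Theta$ with nonempty interior,
\[
 \Lc_{\rm fb}(\gamma)\sim\frac{d+1}2\log\gamma .
\]
This covers logistic and probit regression. It also covers two models of~\cite{lee2026}, here with bounded covariates: Poisson responses with softplus mean, and Gaussian responses with mean $az+(1-a)\tanh z$, $0<a<1$. The masking design searches for the hyperplane on which the old and new regression functions agree. An adaptive experiment that tries to locate this hyperplane would choose similar covariates.

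\subsection{Softmax example}

Consider a softmax layer with $m+1$ classes, whose logits relative to a reference class are $\theta x$. Let $\Theta$ be a bounded neighborhood of $\theta_\infty$. If $m\ge\lceil d/2\rceil$, then
\[
 \Lc_{\rm fb}(\gamma)\sim\Big(1+\frac12\Big\lfloor\frac{d^2}4\Big\rfloor\Big)\log\gamma .
\]
The leading constant does not depend on the number of classes, although the remainder does. A union bound over a uniform parameter grid would give $1+md/2$ instead. The least favorable changes constructed in the proof have rank $\lceil d/2\rceil$.

\section{Conclusion}

For regular GLMs of fixed dimension, we determined the first-order minimax delay in information time with and without feedback in the covariates. An unknown parameter costs nothing under open-loop designs. Under feedback it multiplies the delay by $1+g/2$. A single recursive statistic is optimal in both cases.

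The guarantees are asymptotic in $\gamma$, and the update cost is exponential in $md$. The lower bound uses a continuum of covariate directions, so it does not apply to a fixed finite set of comparisons. Clipped links are excluded by Assumption~\ref{ass:model}. Finding the constant for such links and for restricted covariate sets remains open.

\begin{thebibliography}{99}\small
\bibitem{lee2026} J.~Lee and Y.~Xie, ``Quickest change-point detection in generalized linear models with variational estimation,'' arXiv:2610.16616, 2026.
\bibitem{xie2023} L.~Xie, G.~V. Moustakides, and Y.~Xie, ``Window-limited CUSUM for sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{page1954} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{lorden1971} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
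\bibitem{lai1998} T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{halme2026} T.~Halme, H.~V. Poor, and V.~Koivunen, ``Adaptive sequential change detection using mixtures of predictive distributions,'' arXiv:2606.05072, 2026.
\bibitem{halme2024} T.~Halme, V.~V. Veeravalli, and V.~Koivunen, ``Quickest change detection for multiple data streams using the James--Stein estimator,'' arXiv:2404.05486, 2024.
\bibitem{liang2023} Y.~Liang, A.~G. Tartakovsky, and V.~V. Veeravalli, ``Quickest change detection with non-stationary post-change observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{predictive2026} ``A predictive framework for non-stationary change-point detection,'' arXiv:2612.45359.
\bibitem{laiwei1982} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, 1982.
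\bibitem{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{khamaru2021} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright, ``Near-optimal inference in adaptive linear regression,'' arXiv:2107.02266.
\bibitem{lattimore2023} T.~Lattimore, ``A lower bound for linear and kernel regression with adaptive covariates,'' in \emph{COLT}, 2023.
\bibitem{horstein1963} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, 1963.
\bibitem{schalkwijk1966} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback, I,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.
\bibitem{lairobbins1979} T.~L. Lai and H.~Robbins, ``Adaptive design and stochastic approximation,'' \emph{Ann. Statist.}, vol.~7, 1979.
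\bibitem{veeravalli2024} V.~V. Veeravalli, G.~Fellouris, and G.~V. Moustakides, ``Quickest change detection with controlled sensing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, 2024.
\bibitem{moustakides2004} G.~V. Moustakides, ``Optimality of the CUSUM procedure in continuous time,'' \emph{Ann. Statist.}, vol.~32, 2004.
\bibitem{braverman2020} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P. Woodruff, and S.~Zhou, ``Near optimal linear algebra in the online and sliding window models,'' in \emph{FOCS}, 2020.
\bibitem{businger1965} P.~Businger and G.~H. Golub, ``Linear least squares solutions by Householder transformations,'' \emph{Numer. Math.}, vol.~7, 1965.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Fix a closed ball $\mathcal Z\subset\R^m$ that contains $\theta x$ whenever $|x|\le1$ and $\theta$ is within distance one of $\Theta\cup\{\theta_\infty\}$.

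\begin{lemma}[Local expansions]\label{lem:local}
Under Assumption~\ref{ass:model}, there is $v_0>0$ such that the following hold uniformly for $z,z',z''\in\mathcal Z$. Here $\psi$ and $J$ are the score and the Fisher information at $z$.
\begin{enumerate}
\item[(a)] $c|z-z'|^2\le K(z,z')\le C|z-z'|^2$ and $\operatorname{Var}_z\log(p_{z'}/p_{z''})\le C|z'-z''|^2$. Also $cI_m\preceq J\preceq CI_m$ and $\operatorname{Cov}_{z'}\psi\preceq CI_m$.
\item[(b)] For $|v|\le v_0$, both $K(z+v,z)$ and $\log\E_ze^{v^\top\psi}$ equal $\frac12v^\top Jv+O(|v|^3)$, and $\E_{z+v}\psi=Jv+O(|v|^2)$.
\item[(c)] If $v$ is random, $\E v=0$ and $|v|\le v_0$, then $\KL(\E P_{z+v}\|P_z)\le C(\E|v|^2)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex hull of $\eta(\mathcal Z)$ is a compact subset of the interior of the natural parameter space. On a neighborhood of it, $\Phi$ has bounded derivatives of each order and a uniformly positive definite Hessian. The map $\eta$ is an injective immersion, so it is bi-Lipschitz on $\mathcal Z$. Moreover, $K$ is the Bregman divergence of $\Phi$, and $\psi=D\eta(z)^\top\{\phi(Y)-\nabla\Phi(\eta(z))\}$. Taylor's theorem now gives (a) and (b).

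For (c), write $\eta_j=\eta(z_j)$ and $\eta_0=\eta(z)$, and put
\[
 f(z_1,z_2)=\int\frac{p_{z_1}p_{z_2}}{p_z}=\exp\{\Phi(\eta_1+\eta_2-\eta_0)-\Phi(\eta_1)-\Phi(\eta_2)+\Phi(\eta_0)\}.
\]
Near $(z,z)$, the derivatives of $f$ of order at most two in each argument are bounded, and $f(z,\cdot)=f(\cdot,z)=1$. Since $\E v=0$, every $C^2$ function $\varphi$ satisfies
\[
 \E\varphi(z+v)-\varphi(z)=\int_0^1(1-u)\,\E\big[v^\top\nabla^2\varphi(z+uv)v\big]\,du .
\]
Apply this identity in each argument of $f$. With $v'$ an independent copy of $v$, we obtain $\E f(z+v,z+v')-1\le C(\E|v|^2)^2$. The left side is the $\chi^2$ divergence of $\E P_{z+v}$ from $P_z$, which bounds the KL divergence.
\end{proof}

\begin{lemma}[Covering in relative error]\label{lem:cover}
Fix $R>0$. For $n\ge3$ and all sufficiently small $\delta>0$, there is a set $\Vc_n\subset\R^{m\times d}$ with $|\Vc_n|\le n^{g/2}(\delta^{-1}\log n)^C$ and the following property. Every $U$ with $\|U\|\le R$ is a convex combination of matrices $V\in\Vc_n$ that satisfy
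\begin{equation}\label{eq:relative}
 |(V-U)x|\le C\big(\delta|Ux|+n^{-1/2}|x|\big)\quad\text{for all }x\in\R^d.
\end{equation}
The constants depend only on $m$, $d$ and $R$.
\end{lemma}

\begin{proof}
\emph{Rounding.} We use QR factorization with column pivoting~\cite{businger1965}. After permuting the columns, it gives $U=O\mathsf R$, where $O$ has $\operatorname{rank}U$ orthonormal columns and $\mathsf R$ is upper trapezoidal. The diagonal of $\mathsf R$ satisfies $R\ge\rho_1\ge\rho_2\ge\cdots>0$, and $|\mathsf R_{ij}|\le\rho_i$.

Delete the rows with $\rho_i<n^{-1/2}$ and the corresponding columns of $O$. This changes $Ux$ by at most $Cn^{-1/2}|x|$ and leaves $q\le\min(m,d)$ rows. The reduced matrix satisfies $|\mathsf Rx|\le|Ux|$. Modify it as follows.
\begin{enumerate}
\item Multiply row $i$ by a factor in $[1,1+\delta]$, so that its diagonal entry becomes the smallest number $\rho_i'\ge\rho_i$ of the form $n^{-1/2}(1+\delta)^k$ with integer $k\ge0$. Call the resulting rows $\widetilde{\mathsf R}_i$.
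\item For each $i$, and for $j=i+1,\ldots,q$ in turn, add to row $i$ a multiple $c_{ij}\widetilde{\mathsf R}_j$ with $|c_{ij}|\le\delta$, so that entry $(i,j)$ becomes an integer multiple of $\delta\rho_j'$. This does not affect the earlier entries of the row.
\item Round the entries in columns $j>q$ to integer multiples of $n^{-1/2}$.
\end{enumerate}
The result is $\mathsf R'=(I_q+E)\mathsf R+F$, with $|E_{ij}|\le2\delta$, $|F_{ij}|\le n^{-1/2}$ and $|\mathsf R'_{ij}|\le C\rho_i'$. Round the entries of $O$ to multiples of $\delta$, obtaining $O'$. Then $U'=O'\mathsf R'$ satisfies~\eqref{eq:relative} in place of $V$.

\emph{Counting.} The permutation, $q$, $O'$ and the diagonal $(\rho_i')$ together take at most $(\delta^{-1}\log n)^C$ values. Fix them. Put $s_i=\log(\rho_i'\sqrt n)$ for $i\le q$ and $s_i=0$ for $i>q$. This sequence is nonincreasing, and $s_1\le\frac12\log n+C$. For $i<j$, entry $(i,j)$ of $\mathsf R'$ takes at most $C\delta^{-1}e^{s_i-s_j}$ values. Finally,
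\[
 \sum_{1\le i<j\le d}(s_i-s_j)=\sum_{k=1}^{\min(q,d-1)}k(d-k)(s_k-s_{k+1})\le gs_1 .
\]
So $U'$ takes at most $n^{g/2}(\delta^{-1}\log n)^C$ values.

\emph{Convex hulls.} For small $\delta$, the bound on $U'-U$ implies, for a constant $C'$,
\[
 |(U-U')x|^2\le|C'\delta U'x|^2+|C'n^{-1/2}x|^2 .
\]
Hence $(C'\delta U'x,C'n^{-1/2}x)\mapsto(U-U')x$ is a linear contraction on a subspace of $\R^{m+d}$. Extending it to the whole space gives
\[
 U=U'+C'\delta E'U'+C'n^{-1/2}F',
\]
where $E'\in\R^{m\times m}$ and $F'\in\R^{m\times d}$ have entries in $[-1,1]$. Thus $U$ is a convex combination of the $2^{m^2+md}$ matrices obtained by replacing $E'$ and $F'$ with sign matrices. Each of them satisfies~\eqref{eq:relative}. Let $\Vc_n$ collect these matrices over all values of $U'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arl}]
\emph{Supermartingales.} Fix a start $s$ and $U_0\in\Uc$. Call $V$ \emph{admissible} if $|Vx|\le C_2\delta$ whenever $|x|\le1$ and $|U_0x|\le\delta$, where $C_2$ is a sufficiently large constant. Let $\xi_i^\circ(V)$ be $\xi_i(U_0,V)$ with $\eps$ replaced by $\eps/2$ in~\eqref{eq:xi}.

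For admissible $V$ we have $\E_\infty[e^{\xi_i^\circ(V)}\mid\Fc_{i-1},X_i]\le1$. On strong steps, $e^{\xi_i^\circ(V)}$ is a likelihood ratio. On weak steps, the bound follows from Lemma~\ref{lem:local}(a,b), because $\delta=o(\eps)$. Ville's inequality gives
\begin{equation}\label{eq:ville}
 \P_\infty\Big(\sup_{t>s}\sum_{i=s+1}^t\xi_i^\circ(V)\ge y\Big)\le e^{-y}.
\end{equation}

Suppose that $U$ is feasible in~\eqref{eq:stat} and is a convex combination $\sum_j\lambda_jV_j$. On a weak step put $v=UX_i$, $v_j=V_jX_i$ and $|v|_J^2=v^\top J_iv$. Then $|v|\le2\delta$ and
\begin{equation}\label{eq:dominate}
 \xi_i(U_0,U)-\sum_j\lambda_j\xi_i^\circ(V_j)
 =-\frac\eps4|v|_J^2+\Big(\frac12+\frac\eps4\Big)\sum_j\lambda_j|v_j-v|_J^2 .
\end{equation}
On a strong step the left side is zero.

\emph{Feedback designs.} Consider times with $2^{k-1}<t-s\le2^k$, where $0\le k\le\lceil\log_2N\rceil$. Apply Lemma~\ref{lem:cover} with $n=b2^k$. Since $n^{-1/2}\le\delta$, the matrices $V_j$ supplied by the lemma are admissible. By~\eqref{eq:relative} and $\delta^2=o(\eps)$, the right side of~\eqref{eq:dominate} is at most $C/n$. Therefore
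\[
 \sum_{i=s+1}^t\xi_i(U_0,U)\le\max_j\sum_{i=s+1}^t\xi_i^\circ(V_j)+C .
\]
We have $|\Vc_n|\le2^{kg/2}b^C$, and $h_g(t-s)\ge b+b^{3/4}+\frac g2(k-1)\log2$. Sum~\eqref{eq:ville} over admissible $V\in\Vc_n$, over $k$ and over $U_0$. The probability that start $s$ ever causes an alarm before time $N$ is at most
\begin{equation}\label{eq:perstart}
 b^Ce^{-b-b^{3/4}}\le1/N .
\end{equation}

\emph{Open-loop designs.} Condition on the entire covariate sequence. The responses are then independent with laws $P_{\theta_\infty X_i}$, so~\eqref{eq:ville} also holds for matrices $V$ that depend on the covariates. Put $t_0=s$, and let $t_{k+1}$ be the first $t>t_k$ with $G_{s,t}\npreceq2G_{s,t_k}$. The determinant at least doubles at each of these times, so there are $O(b)$ of them before $N$.

For $t_k\le t<t_{k+1}$ and $G=G_{s,t_k}$, we have $I_d\preceq G\preceq G_{s,t}\preceq2G$. A feasible $U$ therefore satisfies $\|UG^{1/2}\|\le b$. Write $UG^{1/2}$ as a convex combination of the vertices $V_jG^{1/2}$ of its cell in the lattice $\delta\mathbb Z^{m\times d}$. At most $b^C$ vertices can occur for each $k$. They are admissible, because $\|V_j-U\|\le C\delta$. They also satisfy
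\[
 \sum_{i=s+1}^t|(V_j-U)X_i|^2\le2\|(V_j-U)G^{1/2}\|^2\le C\delta^2 .
\]
So~\eqref{eq:dominate} again sums to at most $C$, and a union bound gives~\eqref{eq:perstart} with the threshold $h_0$.

In both cases, summing over $s<t$ gives $\P_\infty(T_\alpha\le t)\le t/N$ for $t<N$. Hence
\[
 \E_\infty T_\alpha\ge\sum_{t=0}^{N-1}(1-t/N)\ge N/2\ge\gamma .
\]

\emph{Cost.} After pruning, any three consecutive starts $s<s'<s''$ satisfy $G_{s,t}\succeq G_{s'',t}$ and $G_{s,t}\npreceq(1+\eps)G_{s'',t}$. Thus $\det G_{s,t}>(1+\eps)\det G_{s'',t}$. All these determinants lie in $[1,(1+N)^d]$, so $|\Sc_t|=O(b/\eps)=O(b^{5/4})$. Each pair $(s,U_0)$ requires $O(1)$ running sums and one convex program.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $U=\theta_0-\theta_\infty$. Choose $U_0\in\Uc$ with $\|U-U_0\|\le\delta^2$, and write $\xi_i=\xi_i(U_0,U)$. We claim that for $i>\nu$,
\begin{equation}\label{eq:moments}
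 \E_\nu[\xi_i\mid\Fc_{i-1},X_i]\ge(1-C\eps)k_i,\qquad
 \operatorname{Var}_\nu(\xi_i\mid\Fc_{i-1},X_i)\le Ck_i .
\end{equation}
On a strong step, $|UX_i|\ge|U_0X_i|/2>\delta/2$, so $k_i\ge c\delta^2$. The mean is
\[
 k_i-K(\theta_0X_i,(\theta_\infty+U_0)X_i)\ge k_i-C\delta^4\ge(1-C\delta^2)k_i .
\]
On a weak step, $v=UX_i$ satisfies $|v|\le2\delta$. By Lemma~\ref{lem:local}(b), the mean is $\frac{1-\eps}2v^\top J_iv+O(|v|^3)\ge(1-C\eps)k_i$. In both cases the variance bound follows from Lemma~\ref{lem:local}(a).

We may assume $u<N$. Put $\tau=\tau_u\wedge N$. Since $k_i\le C$, we have $A_{u,\tau}\le(2+g)b$ for any fixed $C_1$ and large $\gamma$. Let
\[
 M_t=\sum_{i=u+1}^t\big(\xi_i-\E_\nu[\xi_i\mid\Fc_{i-1},X_i]\big).
\]
By~\eqref{eq:moments} and Doob's inequality, $\max_{u\le t\le\tau}|M_t|\le b^{3/4}$ outside an event of $\Fc_u$-conditional probability at most $Cb^{-1/2}$. Assume that this bound holds. Assume also that $\tau<N$, since otherwise $T_\alpha\le\tau_u$ trivially.

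The list $\Sc_t$ contains $0$ and $t-1$. Any consecutive elements $s_-<s$ satisfy either $s=s_-+1$ or $G_{s_-,t}\preceq(1+\eps)G_{s,t}$. Indeed, the latter relation holds when the two become adjacent through a deletion, and it persists as $t$ grows. So the smallest $s\in\Sc_\tau$ with $s\ge u$ satisfies
\[
 \sum_{i=u+1}^sX_iX_i^\top=G_{u,\tau}-G_{s,\tau}\preceq\eps G_{u,\tau}.
\]
Lemma~\ref{lem:local}(a) gives $\tr(UG_{u,\tau}U^\top)\le C(1+A_{u,\tau})\le Cb$. It follows that $A_{u,s}\le C\eps b$, and that $U$ is feasible in~\eqref{eq:stat}. Consequently
\[
 \Lambda_{s,\tau}\ge(1-C\eps)(A_{u,\tau}-A_{u,s})-2b^{3/4}\ge A_{u,\tau}-C_3b^{3/4},
\]
where $C_3$ does not depend on $C_1$. Taking $C_1=C_3$ yields $\Lambda_{s,\tau}\ge h_\alpha(\tau-u)\ge h_\alpha(\tau-s)$. Thus $T_\alpha\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose orthonormal coordinates in $\R^d$ such that $U_*=[B,\,0]$, where $B\in\R^{m\times r}$ has full column rank. Let $\mu$ be the uniform law on the $g$-dimensional cube $[-1/b,1/b]^{r\times(d-r)}$. For $W$ in this cube, put
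\[
 \theta(W)=\theta_\infty+B\,[I_r,\,W].
\]
For large $\gamma$, all these matrices lie in $\Theta$ and are within $C/b$ of $\theta_\infty+U_*$. The design has two phases. We describe the second one first.

\emph{The masking phase.} This phase lasts $n_\gamma$ steps, which we index from its beginning. Let $M_t$ be the posterior mean of $W$, computed from the prior $\mu$ and the first $t$ pairs of the phase, as if they followed $\theta(W)$. Draw $j$ uniformly from $\{1,\ldots,d-r\}$ and set
\[
 X_{t+1}=\frac1{\sqrt{1+|M_te_j|^2}}\begin{pmatrix}-M_te_j\\ e_j\end{pmatrix}.
\]
Let $P_W$ and $P_\infty$ be the laws of the phase under $\theta(W)$ and $\theta_\infty$. Let $\bar P=\int P_W\,d\mu(W)$. We also write $\bar P,\bar\E$ for the joint law of $W$ and the data. Let $A_t$ and $S_t$ be the information and the log-likelihood ratio of the first $t$ steps under $\theta_0=\theta(W)$.

The shift in the linear predictor is
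\[
 v_{t+1}=\{\theta(W)-\theta_\infty\}X_{t+1}=\frac{B(W-M_t)e_j}{\sqrt{1+|M_te_j|^2}}.
\]
It satisfies $|v_{t+1}|\le C/b$. Under $\bar P$ it has mean zero given the past data and $X_{t+1}$. The chain rule and Lemma~\ref{lem:local}(a,c) give
\begin{equation}\label{eq:residual}
 \KL(\bar P\|P_\infty)\le\frac C{b^2}\sum_{t=1}^{n_\gamma}\bar\E|v_t|^2\le\frac C{b^2}\,\bar\E A_{n_\gamma}.
\end{equation}
On the other hand,
\begin{equation}\label{eq:decomp}
 \bar\E A_{n_\gamma}=\int\KL(P_W\|P_\infty)\,d\mu=\int\KL(P_W\|\bar P)\,d\mu+\KL(\bar P\|P_\infty).
\end{equation}
The last integral can only increase if $\bar P$ is replaced by another law. Replace it by the uniform mixture of $P_{W'}$ over an $n_\gamma^{-1/2}$-net of the cube with at most $(Cn_\gamma)^{g/2}$ points. Since $\KL(P_W\|P_{W'})\le Cn_\gamma\|W-W'\|^2$, the integral is at most $\frac g2\log n_\gamma+C\le Cb$. Combining~\eqref{eq:residual}, \eqref{eq:decomp} and Pinsker's inequality gives
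\begin{equation}\label{eq:invisible}
 \bar\E A_{n_\gamma}\le Cb,\qquad \operatorname{TV}(\bar P,P_\infty)\le Cb^{-1/2}.
\end{equation}

\emph{Information accumulates during masking.} Since $B$ has full column rank, $\bar\E k_{t+1}\ge c\,\bar\E\|W-M_t\|^2$. The right side is nonincreasing in $t$. So~\eqref{eq:invisible} implies $\bar\E\|W-M_t\|^2\le Cb/t$ for $1\le t\le n_\gamma$, and therefore
\[
 \bar P\big(\|W-M_t\|>b/\sqrt t\big)\le C/b .
\]
Any ball of radius $b/\sqrt t$ has $\mu$-measure at most $(b^2/\sqrt t)^g$. Changing measure to $\mu\otimes P_\infty$, under which $W$ is independent of $M_t$, gives
\[
 \bar P\big(S_t\le y,\ \|W-M_t\|\le b/\sqrt t\big)\le e^y(b^2/\sqrt t)^g .
\]
With $y=\frac g2\log t-\eps b$, these two bounds yield
\begin{equation}\label{eq:pointwise}
 \bar P\big(S_t\le\tfrac g2\log t-\eps b\big)\le C/b .
\end{equation}
Given $W$, the process $S_t-A_t$ is a martingale. By Lemma~\ref{lem:local}(a) and~\eqref{eq:invisible}, its second moment under $\bar P$ is at most $Cb$. Hence $\max_t|S_t-A_t|\le\eps b$ outside an event of probability $Cb^{-1/2}$.

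Apply~\eqref{eq:pointwise} at the $O(1/\eps)$ times $\lfloor e^{k\eps b}\rfloor\le n_\gamma$, $k=0,1,\ldots$, and use the monotonicity of $A_t$ between them. With $\bar P$-probability at least $1-Cb^{-1/2}$,
\begin{equation}\label{eq:growth}
 \min\{A_t,S_t\}\ge\frac g2\log t-C\eps b\quad\text{for all }1\le t\le n_\gamma .
\end{equation}

\emph{The full design.} Let $e_1$ now be the first coordinate vector of $\R^d$. The predictor $\theta(W)e_1$ does not depend on $W$, and $I_1=K(\theta(W)e_1,\theta_\infty e_1)>0$. The design $Q_\gamma$ runs in cycles. A cycle begins with
\[
 \ell=\lceil(1-4\eps)b/I_1\rceil
\]
steps at the covariate $e_1$. Let $S^\circ$ be the log-likelihood ratio of these steps, which the design can compute without knowing $W$. Put
\[
 E=\{(1-5\eps)b\le S^\circ\le(1-3\eps)b\}.
\]
If $E$ occurs, the cycle continues with a fresh masking phase. Otherwise it ends at once.

In a post-change cycle, $S^\circ$ has mean $\ell I_1$ and variance at most $Cb$. So $E$ has probability at least $1-Cb^{-1/2}$. Without a change, Markov's inequality gives $\P_\infty(E)\le\gamma^{-(1-5\eps)}$. The mean length of a cycle under $\P_\infty$, given its past, is therefore at most $\ell+2$.

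\emph{A cycle with few false alarms.} Let $0=\nu_0<\nu_1<\cdots$ be the cycle boundaries, and put $p=2(\ell+2)/\gamma$. Suppose that $\P_\infty(T\le\nu_{k+1}\mid\Fc_{\nu_k})\ge p$ almost surely on $\{T>\nu_k\}$ for every $k$. Then
\[
 \E_\infty T\le(\ell+2)\sum_{k\ge0}\P_\infty(T>\nu_k)\le(\ell+2)/p=\gamma/2,
\]
which is a contradiction. So there are $k$, a deterministic $\nu$, and an event $H\in\Fc_\nu$ of positive probability such that
\[
 H\subset\{\nu_k=\nu<T\},\qquad \P_\infty(T\le\nu_{k+1}\mid H)\le p .
\]

\emph{The change is missed.} Condition on $H$, and let the change occur at $\nu$ with $\theta_0=\theta(W)$ and $W\sim\mu$. Consider the event $F=E\cap\{T\le\nu+\ell+n_\gamma\}$, where $E$ refers to the cycle starting at $\nu$. Note that $F\subset\{T\le\nu_{k+1}\}$.

The first $\ell$ steps do not involve $W$. By~\eqref{eq:invisible}, replacing the law of the masking phase by $P_\infty$ changes the probability of $F$ by at most $Cb^{-1/2}$. After this replacement, the likelihood ratio of the cycle with respect to $\P_\infty(\,\cdot\mid H)$ is $e^{S^\circ}$, which is at most $\gamma^{1-3\eps}$ on $E$. Thus $F$ has probability at most
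\[
 \gamma^{1-3\eps}p+Cb^{-1/2}=2(\ell+2)e^{-3b^{3/4}}+Cb^{-1/2}\le Cb^{-1/2}.
\]
Consequently, with probability at least $1-Cb^{-1/2}$, the event $E$ occurs, $T>\nu+\ell+n_\gamma$, and~\eqref{eq:growth} holds. This gives~\eqref{eq:noalarm}.

On $E$, the first $\ell$ steps contribute at least $(1-5\eps)b$ to both the information and the log-likelihood ratio. Also $\log(n-\ell)\ge\log n-\log(\ell+1)$ for $n>\ell$, and $\ell=O(b)$. Adding~\eqref{eq:growth} gives~\eqref{eq:accum}. The probability bound holds on average over $W$, so it holds for some $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
\emph{Upper bounds.} Theorem~\ref{thm:arl} gives the run-length constraints. For $\nu<N$, put $u_0=\nu$ and $u_{j+1}=\tau_{u_j}\wedge N$. Each interval $(u_j,u_{j+1}]$ carries information at most $h_\alpha(N)+C_1b^{3/4}+C$. Theorem~\ref{thm:upper} extends to the stopping times $u_j$ by conditioning on their values, and gives $\P_\nu(T_\alpha>u_j\mid\Fc_\nu)\le(Cb^{-1/2})^j$. Hence, for every design,
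\[
 \Lc_Q(T_\alpha)\le\frac{h_\alpha(N)+C_1b^{3/4}+C}{1-Cb^{-1/2}}=\Big(1+\frac\alpha2\Big)b+O(b^{3/4}).
\]

\emph{Lower bounds.} For $d\ge2$, Theorem~\ref{thm:lower} with $n=n_\gamma$ gives
\[
 \Lc_{Q_\gamma}(T)\ge(1-Cb^{-1/2})\Big(b+\frac g2\log n_\gamma-Cb^{3/4}\Big)=\Big(1+\frac g2\Big)b-O(b^{3/4}).
\]
For open-loop designs, and for $d=1$ where $g=0$, use the same proof with $\theta_0=\theta_\infty+U_*$ and no masking phase. The design is then the constant $e_1$, and every cycle has length $\ell$. The change of measure shows that $T>\nu+\ell$ with conditional probability at least $1-Cb^{-1/2}$. Therefore $\Lc_Q(T)\ge(1-Cb^{-1/2})\ell I_1\ge b-O(b^{3/4})$.

\emph{A fixed i.i.d.\ design.} Fix $\beta>0$ and let $n=\lceil(1+\beta)b/I\rceil$. Then $h_g(n)+C_1b^{3/4}=\{1+o(1)\}b$. By the law of large numbers, $\P_\nu(\tau_u\le u+n\mid\Fc_u)\to1$ uniformly in $u\ge\nu$. Applying Theorem~\ref{thm:upper} to successive blocks of length $n$ bounds Lorden's delay by $\{1+o(1)\}n$. Now let $\beta\downarrow0$. The reverse inequality is Lorden's bound~\cite{lorden1971}: for i.i.d.\ observations with $0<I<\infty$, every stopping time with $\E_\infty T\ge\gamma$ has worst-case delay at least $\{1-o(1)\}(\log\gamma)/I$.
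\end{proof}

\end{document}
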